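# Distributed Multi-Armed Bandits with Dependent Rewards: Noise Cancellation and Optimal Individual Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $N$ agents on a connected graph who face the same $M$ arms with the same mean rewards. Zhu, Sandhu and Liu bounded each agent's regret by about $\sum_k 8(1+2\rho_2)^2\log T/(N\Delta_k)$, where the $\Delta_k$ are the gaps and $\rho_2$ is a spectral parameter of the graph. We allow arbitrary, unknown dependence among simultaneous rewards and give one algorithm with two guarantees. At every horizon, the coefficient of $\log T$ is $O(\sum_k(1+\sigma^2/\Delta_k)/N)$, where $\sigma^2$ counts only the noise that neighbors do not share. Asymptotically, the largest individual regret has the best possible constant for every joint law of bounded rewards with a unique best arm. Independence turns out to be the worst case: with dependent rewards, the constant can be an arbitrarily small fraction of the Lai–Robbins constant divided by $N$. The agents need not know $N$, $\rho_2$ or $T$.**

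## I. Introduction

In a stochastic bandit problem, a learner repeatedly pulls one of $M$ arms and tries to earn almost as much as the best arm. The optimal regret grows as $\log T$. Its constant was identified by Lai and Robbins [1] and, for general reward families, by Burnetas and Katehakis [2].

A network of agents can share the cost of learning. Consensus algorithms for the total regret were given in [3], [4], and a leader-based algorithm with the optimal total regret for Bernoulli rewards in [5]. Our starting point is the main theorem of Zhu, Sandhu and Liu [6], which concerns each individual agent. For rewards in $[0,1]$, it states that

$$R_i(T)\le\sum_{k>1}\Big(\max\Big\{L,\,(3M+1)N,\,\frac{8(1+2\rho_2)^2}{N\Delta_k^2}\log T\Big\}+\frac{2\pi^2}{3}\Big)\Delta_k. \tag{1}$$

Here $\rho_2$ is the second largest eigenvalue modulus of the Metropolis matrix, and $L$ depends on $N$ and $\rho_2$. Decentralized KL-UCB [7] later came within a factor of about $3/2$ of the per-agent Bernoulli lower bound when $N$ is known. The work of [8] obtained $O(\sum_k\log T/(N\Delta_k)+D\log M+M)$ on graphs of diameter $D$, as well as a diameter-free bound. Agents with different means are treated in [9].

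The confidence radius behind (1) shrinks with $N$ because the agents' samples are treated as independent. If they all see the same reward, as in [10], averaging reduces no variance. Distributed algorithms designed for both adversarial and stochastic rewards [11], [12] can tolerate dependence. To our knowledge, however, their bounds do not improve with it, and they do not identify the optimal constant.

We show that dependence can be exploited. Two neighbors can pull different arms at the same moment and subtract their rewards, which cancels their common noise. We turn this into a finite-time bound, and then determine the exact asymptotic value of every kind of dependence. Such dependence is natural when, for example, nearby stores face the same demand or nearby sensors face the same weather.

Several ingredients come from earlier work. Correlation has been exploited in semi-bandits [13] and through control variates [14]. Our finite-time rule combines an adaptive log-barrier as in [15], the AdaHedge learning rate [16], self-bounding [17], and communication in blocks as in [11]. Our constant is a min–max version of the Graves–Lai program [18]. The pattern of estimating, testing and falling back appears in [19], [20], where such programs are attained under parametric or regularity assumptions. Our tests use the reverse information projection [21] and need no regularity of the reward law.

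## II. Problem Formulation

There are $N\ge2$ anonymous agents on a connected undirected graph $\mathbb G=([N],\mathcal E)$ of diameter $D$, and $M\ge2$ arms. In round $t$, agent $i$ pulls arm $a_i(t)$, observes $X_{i,a_i(t)}(t)$, and sends each neighbor $O(M)$ real numbers. Agents have private randomness, can tell their neighbors apart, and know only $M$.

Let $\mathcal P$ be the set of laws $Q$ on $[0,1]^{N\times M}$ under which the mean $\mu_k(Q)$ of $X_{i,k}$ does not depend on $i$. The arrays $X(1),X(2),\dots$ are i.i.d. with unknown law $P\in\mathcal P$. Entries of one array may have different distributions and any dependence. We call the agents *independent* if the rows are independent.

Write $\mu_k=\mu_k(P)$ and $\Delta_k=\mu_1-\mu_k$. We assume $\mu_1>\mu_2\ge\dots\ge\mu_M$; a unique best arm is also needed in (1). The regret of agent $i$ is

$$R_i(T)=\mathbf E\sum_{t=1}^T\Delta_{a_i(t)}.$$

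The finite-time bound uses

$$\sigma^2=\max_{(i,j)\in\mathcal E}\max_{k,l}\operatorname{Var}(X_{i,k}-X_{j,l}),\qquad v=\max_k\operatorname{Var}\Big(\frac1N\sum_i(X_{i,k}-X_{i,1})\Big),$$

$$\Gamma=\frac1N\sum_{k>1}\Big(1+\frac{\sigma^2}{\Delta_k}\Big).$$

Both $\sigma^2$ and $v$ are at most $1$, and $v\le1/N$ for independent agents.

A *joint action* is a vector $a\in[M]^N$. Let $Q_a$ be the law of $(X_{i,a_i})_{i\in[N]}$ under $Q$, and let $\mathbf 1=(1,\dots,1)$. Define

$$\mathcal Q=\{Q\in\mathcal P:\ Q_{\mathbf 1}=P_{\mathbf 1},\ \mu_k(Q)\ge\mu_1\text{ for some }k>1\}.$$

With weights $c_a\ge0$ indexed by $a\ne\mathbf 1$, and with $0\cdot\infty=0$, put

$$c^*(P)=\inf\Big\{\max_i\sum_ac_a\Delta_{a_i}:\ \sum_ac_a\mathrm{KL}(P_a,Q_a)\ge1\ \text{ for all }Q\in\mathcal Q\Big\}. \tag{2}$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

## III. Algorithm

Our algorithm, Dist-Pair, consists of a *paired rule* and a sequence of *stages* that occasionally interrupt it.

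**Initialization:** Each agent draws a uniform label from $[0,1]$. A connected network with distinct labels can elect a leader in $O(D)$ rounds without knowing $N$ or $D$ [22]. In $O(D)$ further rounds, the leader becomes the root of a breadth-first tree, counts and numbers the agents, and announces $N$, the depth and a common starting time. We condition on this tree throughout.

Let $h\in[2,2D]$ be twice the depth of the tree, and let $S=Nh$. An agent is *even* or *odd* according to its depth. The *partner* $i'$ of agent $i$ is its parent, or a fixed child if $i$ is the root.

**The paired rule** runs in frames $u=1,2,\dots$ of $2h$ rounds. A *slot* is a pair $s=(i,t)$ with $t$ in the first half of the frame, so a frame has $S$ slots. Let $\Lambda_u$ be the least power of two that is at least $\log(MSu)$. An *epoch* is a maximal run of frames with the same $\Lambda_u$.

The root starts with $G_0=0\in\mathbb R^M$ and $\beta_1=3$. In the first frame of each epoch it resets $\gamma_{u,k}=4/S$ for all $k$. Maximizing over probability vectors $p$, define

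$$\Phi_u(G)=\max_p\Big\{\langle p,G\rangle-\beta_u\sum_kp_k\log(Mp_k)-\sum_k\gamma_{u,k}\log\frac1{p_k}\Big\},$$

and let $p_u$ be the maximizer for $G=G_{u-1}$. Frame $u$ has three steps.

1) **Dealing:** Suppose the even agents have $S'$ slots. The root draws $U$ uniformly from $[0,1)$ and maps the points $(U+j)/S'$, $0\le j<S'$, to arms by the quantile function of $p_u$. These arms are dealt to the even slots in uniformly random order. The odd slots are dealt independently in the same way.

2) **Decision Making:** Each agent pulls the arm $a_s$ dealt to each of its slots $s$. It records $d_s$, its own reward minus its partner's reward in that round. In the second half of the frame it repeats the same arms.

3) **Updating:** The root obtains

$$g_{u,k}=\frac1{Sp_{u,k}}\sum_{s:\,a_s=k}d_s,\qquad w_{u,k}=\frac{1-p_{u,k}}{S^2}\sum_{s:\,a_s=k}d_s^2,\qquad z_{u,k}=\frac{w_{u,k}}{\gamma_{u,k}+p_{u,k}}.$$

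It sets $G_u=G_{u-1}+g_u$ and $\delta_u=\Phi_u(G_u)-\Phi_u(G_{u-1})-\langle p_u,g_u\rangle$, and then

$$\beta_{u+1}=\beta_u+\frac{\delta_u}{\log M},\qquad\gamma_{u+1,k}=\gamma_{u,k}+\frac{z_{u,k}}{\Lambda_u}.$$

The second half of a frame suffices to add the sums up the tree and pass the next deal down. For dealing, each agent receives the $2M$ arm counts of its subtree and splits them at random. The first deal is sent during initialization.

**The stages** are indexed by $r>r_0$, where

$$\kappa=3N+15,\qquad r_0=\max\{\kappa,M\},\qquad L_r=r^\kappa,\qquad\ell_r=L_r-L_{r-1}\ge r^{\kappa-1}.$$

In a *trial* of a joint action $a$, the root distributes $a$, the agents play it for one round, and the root collects the rewards. With pipelining, this fits in a block of $5N$ rounds. In the other rounds of the block, agents pull the most recently announced candidate arm, or any arm if there is none.

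In stage $r$, each collected reward is independently rounded to an adjacent point of $\mathcal Y_r=\{0,1/r,\dots,1\}$ so as to preserve its expectation. Let $P^r\in\mathcal P$ be the law of a rounded array. Let $\mathcal H_{k,r}$ be the polytope of laws in $\mathcal P$ on this grid for which arm $k$ has the largest mean, with ties allowed.

A *design* for a candidate arm $b$ consists of a distribution $q$ on joint actions and functions $f_k:[M]^N\times\mathcal Y_r^N\to[r^{-2},r^2]$, $k\ne b$, such that

$$\sum_aq_a\int f_k(a,y)\,Q_a(dy)\le1\qquad\text{for all }Q\in\mathcal H_{k,r}. \tag{3}$$

Its cost and its information against arm $k$ are

$$\operatorname{cost}(q)=r\max_i\sum_aq_a\Delta_{a_i},\qquad I_k=r\sum_aq_a\int\log f_k(a,y)\,P^r_a(dy).$$

The root keeps numbers $V_1,\dots,V_M$, initially $1$. Stage $r$ has four steps.

1) **Pilot:** Run $r^{2N+11}$ trials of every joint action, giving empirical laws $\hat P_a$. Let $\hat\mu_k$ be the average coordinate mean of $\hat P_{(k,\dots,k)}$. Choose $b\in\arg\max_k\hat\mu_k$ and put $\hat\Delta_k=\hat\mu_b-\hat\mu_k$.

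2) **Planning:** Estimate cost and information by substituting $\hat\Delta$ and $\hat P_a$ for $\Delta$ and $P_a^r$. Choose a design of least estimated cost subject to $\hat I_k\ge1+3/r$ for all $k\ne b$; the feasible set is compact. Cancel the test if this set is empty, or if $\hat\Delta_k<7\sqrt{M/r}$ for some $k\neq b$. Announce $b$ and this decision.

3) **Test:** Unless cancelled, run $r\ell_r$ trials with joint actions drawn independently from $q$. After each outcome $(a,y)$, multiply $V_k$ by $f_k(a,y)$ for all $k\ne b$.

4) **Decision:** Announce a *commitment* to $b$ if $V_k\ge r^2e^{L_r}$ for all $k\ne b$, and announce no commitment otherwise.

Each announcement is allotted $N$ rounds. Algorithm 1 combines the two parts.

```
Algorithm 1: Dist-Pair
Initialize, then run the paired rule for floor(exp(L_{r0})) frames
for r = r0+1, r0+2, ... do
    run stage r
    if the stage commits to b then
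        all agents pull b for floor(exp(L_r)) frames
    else
        resume the paired rule for floor(exp(L_r)) frames
    end
end
```

Our main result is the following.

**Theorem 1:** For every connected graph and every $P\in\mathcal P$ with a unique best arm, Dist-Pair satisfies

$$R_i(T)\le C\left[\frac{\log(MNT)}N\sum_{k>1}\Big(1+\frac{\sigma^2}{\Delta_k}\Big)+\Big(D+\frac v{\Delta_2}\Big)\log M\right] \tag{4}$$

for all $i\in[N]$ and $T\ge1$, and

$$\limsup_{T\to\infty}\frac{\max_iR_i(T)}{\log T}\le c^*(P). \tag{5}$$

For independent agents and $T\ge MN$, (4) is at most $C(\sum_{k>1}\log T/(N\Delta_k)+D\log M)$. It therefore contains the diameter-dependent bound of [8], and it improves the leading term when $\sigma^2$ and the gaps are small.

A term like $v\log M/\Delta_2$ cannot be avoided in general. If all agents receive identical rewards, the network sees no more than a full-information learner, whose worst-case regret has order $\log M/\Delta_2$ [23].

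Call an algorithm *consistent* if $R_i(T)=o(T^\epsilon)$ for every agent, every $\epsilon>0$ and every law in $\mathcal P$ with a unique best arm.

**Theorem 2:** Every consistent algorithm, even one with unlimited instantaneous communication, satisfies $\liminf_{T\to\infty}\max_iR_i(T)/\log T\ge c^*(P)$.

By (4), Dist-Pair is consistent, so (5) holds with a limit and with equality.

### A. The Effect of Dependence

Suppose $\mu_1<1$, and let $\nu_{i,k}$ be the law of $X_{i,k}$. Let $K_{i,k}$ be the infimum of $\mathrm{KL}(\nu_{i,k},\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $\mu_1$. The quantity

$$c^{\rm ind}=\min\Big\{\max_i\sum_{k>1}m_{i,k}\Delta_k:\ m\ge0,\ \sum_im_{i,k}K_{i,k}\ge1\text{ for all }k>1\Big\}$$

depends only on these marginals. If the agents have the same marginals, it is the single-agent constant of [1], [2] divided by $N$.

**Theorem 3:** We have

$$\frac1N\sum_{k>1}\frac{\Delta_k}{\log\frac{1-\mu_k}{1-\mu_1}}\ \le\ c^*(P)\ \le\ c^{\rm ind}\ \le\ \sum_{k>1}\frac1{2N\Delta_k}.$$

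For independent agents, $c^*(P)=c^{\rm ind}$. For Bernoulli rewards with means in $(0,1)$, we have $c^*(P)<c^{\rm ind}$ whenever some $X_{i,k}$ with $k>1$ is not independent of $(X_{j,1})_{j\ne i}$.

Thus (5) always improves the leading constant of (1) by a factor of at least $16(1+2\rho_2)^2$. Section V shows that $c^{\rm ind}/c^*(P)$ is unbounded, even for two agents.

### B. Heterogeneous Observations

The authors of [6] also proposed, and examined by simulation, a model in which agents have different means and an arm is judged by their average.

**Theorem 4:** Let $\mathcal P$ instead be the set of all laws on $[0,1]^{N\times M}$, with $\mu_k(Q)=\frac1N\sum_i\mathbf E_QX_{i,k}$, both in the algorithm and in (2). Then Theorems 1 and 2 hold with $\sigma^2$ replaced by $1$.

## IV. Analysis

### A. Preliminaries

**Property 1** (Relative entropy; see [24]): The laws on a compact metric space form a weakly compact set. Relative entropy is convex, is jointly weakly lower semicontinuous, and does not increase under measurable maps. If $f\ge0$ is bounded and $\mathbf E_Qf\le1$, then $\mathrm{KL}(P,Q)\ge\mathbf E_P\log f$.

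**Property 2** (Change of measure [25], with joint actions as arms): Let $n_a$ count the rounds up to $T$ with joint action $a$. For every algorithm,

$$\sum_a\mathbf E_P[n_a]\,\mathrm{KL}(P_a,Q_a)\ge\frac{\mathbf E_Pn_{\mathbf 1}}T\log\frac T{\mathbf E_Qn_{\mathbf 1}}-\log2.$$

**Property 3** (Dealing): When $S'\ge2$ slots are dealt from $p$, each slot's arm has law $p$, and arm $k$ is dealt at most $S'p_k+1$ times. For fixed reals $\alpha_s$,

$$\operatorname{Var}\Big(\sum_s\alpha_s\mathbb 1(a_s=k)\Big)\le2p_k(1-p_k)\sum_s\alpha_s^2.$$

*Proof:* The count of arm $k$ has mean $S'p_k$ and equals its floor or ceiling. This and exchangeability give the first two claims. The count has the least variance among integer variables with that mean, so its variance is at most the binomial variance. Hence the common covariance $\theta$ of two indicators lies in $[-p_k(1-p_k),0]$. The displayed variance equals $(p_k(1-p_k)-\theta)\sum_s\alpha_s^2+\theta(\sum_s\alpha_s)^2$. ∎

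### B. Proof of Theorem 1

We first study the paired rule run alone. Fix a frame $u$, write $\mathbf E_u$ for expectation given the past before its deal, and drop the index $u$ where convenient. Put $\bar\Delta_u=\langle p_u,\Delta\rangle$.

Let $x_k$ be the average of $X_{i,k}(t)$ over all slots, and let $\bar x$ be the average of the partners' rewards over all slots. For $s=(i,t)$, let $d_{s,k}$ be $X_{i,k}(t)$ minus the reward of $i'$ in round $t$. Then

$$g_k=x_k-\bar x+\frac{\xi_k}{p_k},\qquad\text{where }\ \xi_k=\frac1S\sum_s\big(\mathbb 1(a_s=k)-p_k\big)d_{s,k}. \tag{6}$$

**Lemma 1:** We have $\mathbf E_u\xi_k=0$, $\mathbf E_u\xi_k^2\le4\mathbf E_uw_k$, and

$$\mathbf E_uw_k\le\frac{p_k(1-p_k)}S\big(\sigma^2+\Delta_k+\bar\Delta_u\big).$$

Also $\mathbf E_u|g_k|\le1$, $|g_k|\le1+2/(Sp_k)$, $\sum_kp_k|g_k|\le1$ and $z_k\le1/S$.

*Proof:* For even slots, the numbers $d_{s,k}$ are determined by the reward arrays and the odd deal, so they are independent of the even deal. The same holds with the parities exchanged. Therefore $\mathbf E_u\xi_k=0$ and

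$$\mathbf E_uw_k=p_k(1-p_k)S^{-2}\sum_s\mathbf E_ud_{s,k}^2.$$

Apply Property 3 conditionally to the even and odd parts of $\xi_k$, and use $(a+b)^2\le2a^2+2b^2$. This gives $\mathbf E_u\xi_k^2\le4\mathbf E_uw_k$.

The partner's arm has law $p$ and is independent of the current array. Hence

$$\mathbf E_ud_{s,k}^2\le\sigma^2+\sum_lp_l(\Delta_k-\Delta_l)^2\le\sigma^2+\Delta_k+\bar\Delta_u.$$

The last four claims follow because $|d_s|\le1$, $\gamma_k\ge4/S$, and the number of slots with arm $k$ has mean $Sp_k$ and is at most $Sp_k+2$. ∎

**Lemma 2:** Let $\omega=1+v/(h\Delta_2)$. Then $0\le\delta_u\le2$ and $\delta_u\le A_u+2B_u/\beta_u$, where $A_u,B_u\ge0$ satisfy

$$\mathbf E_uA_u\le16\sum_k\mathbf E_uz_{u,k},\qquad\mathbf E_uB_u\le\omega\bar\Delta_u.$$

*Proof:* Put $y_k=g_k-(\langle p,x\rangle-\bar x)$, so that $|y_k|\le2+2/(Sp_k)$. Let $\mathcal D_k$ be the Bregman divergence of $\phi_k(\alpha)=\beta\alpha\log\alpha-\gamma_k\log\alpha$. The vector $p$ is an interior maximizer, and $y-g$ is a constant vector. Therefore

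$$\delta_u=\max_{p'}\sum_k\big[(p'_k-p_k)y_k-\mathcal D_k(p'_k,p_k)\big]\ge0,$$

where $p'$ ranges over positive probability vectors. We bound each summand separately. For $p'_k\ge2p_k$ its derivative is at most $y_k-\beta\log2-\gamma_k/(2p_k)<0$, so we may assume $p_k'\le2p_k$.

On this range the summand is at most $p_k|y_k|$, which gives $\delta_u\le2$. Also $\phi_k''\ge(\gamma_k+2\beta p_k)/(4p_k^2)$ there. By (6), the summand is therefore at most

$$\frac{2p_k^2y_k^2}{\gamma_k+2\beta p_k}\le\frac{4\xi_k^2}{\gamma_k+p_k}+\frac{2p_k(x_k-\langle p,x\rangle)^2}\beta.$$

Take $A_u=\sum_k4\xi_k^2/(\gamma_k+p_k)$ and $B_u=\sum_kp_k(x_k-\langle p,x\rangle)^2$. Lemma 1 bounds $\mathbf E_uA_u$. Finally,

$$\mathbf E_uB_u\le\sum_{k>1}p_k\mathbf E_u(x_k-x_1)^2\le\sum_{k>1}p_k\Big(\Delta_k^2+\frac vh\Big)\le\omega\bar\Delta_u.\qquad∎$$

**Proposition 1:** Each agent's regret $F(n)$ in the first $n\ge1$ frames of the paired rule satisfies

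$$F(n)\le C\big[\Gamma\log(MNn)+(D+v/\Delta_2)\log M\big].$$

*Proof:* Put $\mathcal R=\mathbf E\sum_{u\le n}\bar\Delta_u$ and $Z=\mathbf E\sum_{u\le n}\sum_kz_{u,k}$, so that $F(n)=2h\mathcal R$. Truncate the last epoch at $n$. Let $\bar\Lambda\le4\log(MSn)$ be the sum of the values $\Lambda$, one per epoch.

Let $\Psi_u$ be defined as $\Phi_u$ but without the $\gamma$ terms, and set $\Psi_0=\Psi_1$. Consider an epoch with frames $u_0,\dots,u_1$. Within it, $\Phi_u$ is pointwise nonincreasing in $u$, and $\Phi_{u_0}\le\Psi_{u_0-1}$. The definition of $\delta_u$ gives

$$\Phi_{u_1}(G_{u_1})\le\Psi_{u_0-1}(G_{u_0-1})+\sum_{u=u_0}^{u_1}\big(\langle p_u,g_u\rangle+\delta_u\big).$$

Mix the maximizer for $\Psi_{u_1}(G_{u_1})$ with the uniform vector, giving the latter weight $1/(Su_1)$. This does not increase $\sum_kp_k\log(Mp_k)$, and it makes every coordinate at least $e^{-\Lambda_{u_1}}$. Hence

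$$\Psi_{u_1}(G_{u_1})\le\Phi_{u_1}(G_{u_1})+\Lambda_{u_1}\sum_k\gamma_{u_1,k}+\frac{\|G_{u_1}\|_1}{Su_1}.$$

By Lemma 1, the last term has expectation at most $M/S$.

Now sum over epochs. We have $\Psi_0(0)=0$, $\Psi_n(G_n)\ge G_{n,1}-\beta_n\log M$, and $\mathbf E_u[g_{u,1}-\langle p_u,g_u\rangle]=\bar\Delta_u$. With the updates for $\beta$ and $\gamma$, this yields

$$\mathcal R\le3\log M+2\,\mathbf E\sum_{u\le n}\delta_u+Z+\frac{5M\bar\Lambda}S. \tag{7}$$

The frames with $\beta_u\le16\omega$ form an initial segment, on which the $\delta_u$ sum to at most $16\omega\log M+2$. Applying Lemma 2 to the remaining frames gives

$$\mathbf E\sum_{u\le n}\delta_u\le16\omega\log M+2+16Z+\mathcal R/8. \tag{8}$$

To bound $Z$, put $\lambda_k=400(1+\sigma^2/\Delta_k)/S$ for $k>1$, and $\lambda_1=\lambda_2$. In each epoch, the frames with $\gamma_{u,k}\le\lambda_k$ form an initial segment, on which the $z_{u,k}$ sum to at most $\Lambda\lambda_k+1/S$. In the other frames, $z_{u,k}\le w_{u,k}/\lambda_k$. Lemma 1 and the inequality $1-p_{u,1}\le\bar\Delta_u/\Delta_2$ give

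$$\frac{\mathbf E_uw_{u,k}}{\lambda_k}\le\frac{p_{u,k}(\Delta_k+\bar\Delta_u)}{400}\quad(k>1),\qquad\frac{\mathbf E_uw_{u,1}}{\lambda_1}\le\frac{\bar\Delta_u}{400}.$$

Since $\sum_k\lambda_k\le800\Gamma/h$ and $M/S\le2\Gamma/h$, it follows that

$$Z\le C\Gamma\bar\Lambda/h+3\mathcal R/400. \tag{9}$$

Substitute (8) and (9) into (7). The coefficient of $\mathcal R$ on the right is $1/4+99/400<1/2$, so $\mathcal R\le C(\Gamma\bar\Lambda/h+\omega\log M)$. The claim follows from $h\le2D$ and $S\le2N^2$. ∎

We turn to the stages. For $k>1$, let $a^{i,k}$ be the joint action in which agent $i$ pulls arm $k$ and all others pull arm $1$.

**Lemma 3:** The following designs exist for $b=1$.

(i) If $r\ge32M/\Delta_2^2$, there is one with cost at most $16\Gamma$ and $I_k\ge2$ for all $k>1$.

(ii) If $c'>c^*(P)$, then for all large $r$ there is one with cost at most $c'$ and $I_k\ge1+4/r$ for all $k>1$.

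*Proof:* (i) Give each $a^{i,k}$ probability $16(\sigma^2+\Delta_k)/(rN\Delta_k^2)$. These probabilities sum to at most $1$; give the rest to $\mathbf 1$. The cost is $16\Gamma$.

Let $\eta_k=\Delta_k/(4(\sigma^2+\Delta_k))\le1/4$. Put $f_k(a^{i,k},y)=1+\eta_kY$ with $Y=y_{i'}-y_i$, and put $f_k=1$ at the other joint actions. Under any law in $\mathcal H_{k,r}$, the mean of $Y$ is nonpositive, so (3) holds.

Under $P^r$, we have $\mathbf EY=\Delta_k$ and $\mathbf EY^2\le\sigma^2+\Delta_k^2+r^{-2}\le2(\sigma^2+\Delta_k)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathbf E\log(1+\eta_kY)\ge\frac{\Delta_k^2}{8(\sigma^2+\Delta_k)}.$$

Thus $I_k\ge2$.

(ii) Choose $c$ feasible in (2) and $\epsilon>0$ with $(1+\epsilon)\max_i\sum_ac_a\Delta_{a_i}\le c'$. For large $r$, put $q_a=(1+\epsilon)c_a/r$ for $a\ne\mathbf 1$ and give the rest to $\mathbf 1$. The cost is at most $c'$. Fix $k>1$, and let $Q^r$ attain

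$$J_r=\min_{Q\in\mathcal H_{k,r}}r\sum_aq_a\mathrm{KL}(P_a^r,Q_a).$$

This is finite because $\mathcal H_{k,r}$ contains the uniform law on the grid.

We claim that $\liminf J_r\ge1+\epsilon$. Take any subsequence on which $J_r$ has a finite limit and $Q^r$ converges weakly to some $Q$. Then $Q\in\mathcal P$ and $\mu_k(Q)\ge\mu_1(Q)$. Since $P^r\to P$ weakly and $rq_{\mathbf 1}\to\infty$, Property 1 gives $Q_{\mathbf 1}=P_{\mathbf 1}$. So $Q\in\mathcal Q$, and by lower semicontinuity the limit is at least $(1+\epsilon)\sum_ac_a\mathrm{KL}(P_a,Q_a)\ge1+\epsilon$. Weak compactness proves the claim.

Put $\varphi(a,y)=P_a^r(y)/Q_a^r(y)$ where $q_aP_a^r(y)>0$, and $\varphi=0$ elsewhere. The derivative of the objective from $Q^r$ toward any $Q\in\mathcal H_{k,r}$ is nonnegative, which says that

$$\sum_aq_a\int\varphi(a,y)\,Q_a(dy)\le1.$$

For any grid array $x$, the equal mixture of the point masses at $x$ and $1-x$ has all means $1/2$, so it lies in $\mathcal H_{k,r}$. Taking it as $Q$ shows that $\varphi(a,y)\le2/q_a$ whenever $q_a>0$. Hence $\varphi\le r^2$ for large $r$.

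The function $f_k=(1-r^{-2})\varphi+r^{-2}$ therefore has the required range and satisfies (3). Finally, $I_k\ge J_r+r\log(1-r^{-2})\ge1+4/r$ for large $r$. ∎

**Lemma 4:** The four steps of stage $r$ cause each agent expected regret at most $\chi_r\ell_r$, where $\chi_r\le19\Gamma$ and $\limsup_r\chi_r\le c^*(P)$. Almost surely, all but finitely many stages commit.

*Proof:* Call the pilot *accurate* if $\|\hat P_a-P_a^r\|_1\le r^{-3}$ for every $a$. By Cauchy–Schwarz, $\mathbf E\|\hat P_a-P^r_a\|_1^2\le(r+1)^Nr^{-2N-11}$. Since $M\le r$ and $(r+1)^N\le er^N$, Markov's inequality and a union bound show that the pilot is inaccurate with probability at most $r^{-4}$.

The pilot and the announcements take at most $r^{3N+13}\le\ell_r/r$ rounds. The test takes at most $r^3\ell_r$ rounds, so tests after an inaccurate pilot contribute at most $\ell_r/r$ to the expected regret.

Suppose the pilot is accurate. Then $|\hat\mu_k-\mu_k|\le r^{-3}$. For every design, the estimated cost is within $2r^{-2}$ of the true cost. Since $|\log f_k|\le r$, we also have $|\hat I_k-I_k|\le1/r$.

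If the test is run, then $\mu_b-\mu_k\ge6\sqrt{M/r}$ for all $k\ne b$. So $b=1$ and $r\ge36M/\Delta_2^2$. The waiting rounds then cause no regret, and the test causes expected regret at most $\ell_r\operatorname{cost}(q)$.

The designs of Lemma 3 satisfy the planning constraint. The chosen design therefore has cost at most $16\Gamma+4r^{-2}$. For any $c'>c^*(P)$ and large $r$, its cost is also at most $c'+4r^{-2}$. Since $4r^{-2}\le1/r\le1/N\le\Gamma$, both claims about $\chi_r$ follow.

For large $r$, an accurate pilot always leads to a test with $b=1$ and $I_k\ge1+2/r$. Given such a pilot, the increment of $\log V_k$, $k>1$, has mean at least $\ell_r(1+2/r)$ and variance at most $r^3\ell_r$. By Chebyshev's inequality, it is below $\ell_r(1+1/r)$ with probability at most $r^5/\ell_r$.

These probabilities and $r^{-4}$ are summable. By Borel–Cantelli, there is an almost surely finite $\Theta$ such that after every stage $r$,

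$$\log V_k\ge L_r+\ell_r/r-\Theta\qquad\text{for all }k>1.$$

The right side eventually exceeds $L_r+2\log r$. ∎

*Proof of Theorem 1:* Initialization costs $O(D)$. We bound the three remaining sources of regret.

*Stages.* Stage $r$ can begin by time $T$ only if $L_{r-1}\le\log T$. The ratio $L_r/L_{r-1}$ is at most $e$ and tends to $1$. By Lemma 4, the stages cost at most $19e\Gamma\log T$, and also at most $(c^*(P)+o(1))\log T$.

*Commitments.* Since $P^r\in\mathcal H_{1,r}$, condition (3) makes $V_1$ a nonnegative supermartingale starting at $1$. Stage $r$ therefore commits to a suboptimal arm with probability at most $r^{-2}e^{-L_r}$. All commitments together cost at most $2h\sum_{r>r_0}r^{-2}\le4D$.

*The paired rule.* The role of each round is determined by the past. We may therefore generate the arrays for the paired rule from one i.i.d. sequence and all other arrays from a second, independent one. The stages use no data from the paired rule, so the number $\tau_T\le T$ of its frames begun by time $T$ is independent of its evolution. Its cost is thus at most $\mathbf EF(\tau_T)\le F(T)$. Proposition 1 now gives (4).

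By Lemma 4, $\tau_\infty<\infty$ almost surely. For each fixed $n$,

$$\mathbf EF(\tau_T)\le F(n)+F(T)\,\mathbb P(\tau_\infty>n).$$

Divide by $\log T$, let $T\to\infty$, and then let $n\to\infty$. The paired rule costs $o(\log T)$, which proves (5). ∎

### C. Proofs of Theorems 2–4

*Proof of Theorem 2:* If $\mu_1=1$, every $Q\in\mathcal Q$ has a column $k>1$ that is identically $1$. The divergence at $(k,\dots,k)$ is then infinite, so $c^*(P)=0$. Assume therefore that $\mu_1<1$ and that the limit inferior is finite. Choose a subsequence attaining it on which $\mathbf E_Pn_a/\log T\to c_a<\infty$ for every $a\ne\mathbf 1$. It suffices to show that $c$ is feasible in (2).

Take $Q\in\mathcal Q$, and let $k>1$ be an arm of largest mean under $Q$. Obtain $P'$ from $P$ by replacing column $k$ with ones, independently with probability $(1+\mu_1)/2$. For $0<\theta<1$, let $Q'=(1-\theta)Q+\theta P'\in\mathcal P$.

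Arm $k$ is the unique best arm of $Q'$, and $Q'_{\mathbf 1}=P_{\mathbf 1}$. Every $\mathrm{KL}(P_a,Q'_a)$ is finite, because $Q'$ dominates a positive multiple of $P$. Consistency gives $\mathbf E_Pn_{\mathbf 1}/T\to1$ and $\mathbf E_{Q'}n_{\mathbf 1}\le T^{o(1)}$. By Property 2,

$$1\le\sum_{a\ne\mathbf 1}c_a\mathrm{KL}(P_a,Q'_a)\le\sum_{a\ne\mathbf 1}c_a\big(\mathrm{KL}(P_a,Q_a)-\log(1-\theta)\big).$$

Let $\theta\to0$. ∎

*Proof of Theorem 3:* Given $m$ feasible for $c^{\rm ind}$, put weight $m_{i,k}$ on $a^{i,k}$. If $\mu_k(Q)\ge\mu_1$, projection onto coordinate $i$ gives $\mathrm{KL}(P_{a^{i,k}},Q_{a^{i,k}})\ge K_{i,k}$. The weights are thus feasible in (2), and $c^*(P)\le c^{\rm ind}$. Pinsker's inequality gives $K_{i,k}\ge2\Delta_k^2$, so $m_{i,k}=1/(2N\Delta_k^2)$ is feasible. This proves the last inequality.

For the first inequality, obtain $Q\in\mathcal Q$ from $P$ by replacing column $k$ with ones, independently with probability $\Delta_k/(1-\mu_k)$. Then $\mathrm{KL}(P_a,Q_a)$ is zero if $a$ does not use arm $k$, and at most $\log\frac{1-\mu_k}{1-\mu_1}$ otherwise. So the joint actions using $k$ have total weight at least $1/\log\frac{1-\mu_k}{1-\mu_1}$. Now bound the maximum in (2) below by the average over agents.

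Suppose the agents are independent and $c$ is feasible in (2). Put $m_{i,k}=\sum_{a:a_i=k}c_a$. Fix $k>1$. Let $Q$ have independent entries with the marginals of $P$, except that column $k$ has marginals $\nu_i'$ of mean $\mu_1$. Then $Q\in\mathcal Q$, so $\sum_im_{i,k}\mathrm{KL}(\nu_{i,k},\nu'_i)\ge1$. By convexity, laws of mean exactly $\mu_1$ suffice in the definition of $K_{i,k}$. Hence $m$ is feasible for $c^{\rm ind}$, with the same objective value as $c$.

For the Bernoulli claim, let

$$f(x)=\frac{\mu_k}{\mu_1}x+\frac{1-\mu_k}{1-\mu_1}(1-x),\qquad H=\mathbf E_P[X_{i,k}\mid(X_{j,1})_{j\ne i}]-\mu_k,$$

taking a bounded version of $H$. If $Q\in\mathcal Q$ and $\mu_k(Q)\ge\mu_1$, then $\mathbf E_Qf(X_{i,k})\le1$ and $\mathbf E_QH=0$. For small $\theta>0$, Property 1 gives

$$\mathrm{KL}(P_{a^{i,k}},Q_{a^{i,k}})\ge\mathbf E_P\log\big(f(X_{i,k})+\theta H\big).$$

At $\theta=0$, the right side is the Bernoulli divergence $K_{i,k}$. Its derivative there is $(1/f(1)-1/f(0))\,\mathbf E_PH^2$, which is positive under the stated dependence. We thus have lower bounds $J_{j,l}\ge K_{j,l}$ on the divergences at $a^{j,l}$, at least one of them strict. Putting weight $1/\sum_jJ_{j,l}$ on each $a^{j,l}$ gives $c^*(P)\le\sum_{l>1}\Delta_l/\sum_jJ_{j,l}<c^{\rm ind}$. ∎

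*Proof of Theorem 4:* Only two steps in the proofs of Theorems 1 and 2 need the agents' means to be equal. The first is the bound on $\mathbf E_ud_{s,k}^2$ in Lemma 1, which is trivial for $\sigma^2=1$. The second is the choice of $Y$ in Lemma 3(i). There, use

$$Y=\frac1{N-1}\sum_{j\ne i}y_j-y_i.$$

Then $|Y|\le1$, and under any $Q$ the mean of $Y$, averaged over $i$, is $\mu_1(Q)-\mu_k(Q)$. The design weights all $i$ equally, so (3) and $I_k\ge2$ follow as before. ∎

## V. Examples

The comparisons below are evaluations of the bounds, not simulations.

### A. An Additive Common Shock

Let $X_{i,k}=\mu_k+\zeta+\varepsilon_{i,k}\in[0,1]$, where $\zeta$ is centered and the $\varepsilon_{i,k}$ are independent and centered with variance at most $s^2$. Then $\sigma^2\le2s^2$ and $v\le2s^2/N$, so

$$R_i(T)\le C\left[\frac{\log(MNT)}N\sum_{k>1}\Big(1+\frac{s^2}{\Delta_k}\Big)+D\log M\right].$$

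The variance of the shock $\zeta$ does not appear at any horizon.

### B. Coupled Bernoulli Rewards

Let $X_{i,k}=\mathbb 1(U\le\mu_k)$, with one uniform variable $U$ per round. Apply Property 1 to $f=1+X_{i',1}-X_{i,k}$. It shows that the divergence at $a^{i,k}$ is at least $\Delta_k\log2$ whenever $\mu_k(Q)\ge\mu_1(Q)$. Hence

$$c^*(P)\le\frac{M-1}{N\log2},$$

whereas $c^{\rm ind}\to\infty$ as the gaps shrink with $\mu_1=1/2$. For two arms we also have $\sigma^2,v\le\Delta_2$, so (4) is $O(\log(NT)/N+D)$ whatever the gap.

For means $0.50$ and $0.49$, the coefficients of $\log T/N$ are as follows.

| Result | Agents | Coefficient |
|---|---|---|
| Bound (1) of [6] | independent | at least 800 |
| Bound of [7], with $N$ known | independent | about 75 |
| Dist-Pair (optimal) | independent | about 50 |
| Dist-Pair (optimal) | coupled as above | between 0.50 and 1.45 |

## VI. Conclusion

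We have determined the optimal asymptotic constant for the largest individual regret under arbitrary dependence among simultaneous bounded rewards. The same algorithm has a finite-time bound from which shared noise cancels. For agents with identical marginals, the $N$-fold improvement over a single learner is the smallest asymptotic gain that any dependence permits.

Some limitations remain. The paired rule needs only $M$-dimensional convex optimization, but the stages take time exponential in $N$ and begin only at extremely large horizons, so (5) is purely asymptotic. The algorithm uses a spanning tree rather than consensus averaging, and (4) does not subsume the diameter-free bound of [8]. Removing these limitations, and allowing several optimal arms, remain open.
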